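# The Data Cost of Quantum Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Querying a training set in superposition can quadratically reduce the number of accesses needed to estimate a gradient. We ask what such queries are worth for learning itself, when the training vectors are independent and only accesses to them are counted. For every smooth, strictly positive parametric model on a finite set, we determine within a factor $O(\log T)$ the largest trace of the Fisher information that $T$ queries can extract. Repeated Grover search attains it within that factor. For weakly coupled, fully visible Boltzmann machines with $E$ edges, degree $\Delta$ and no external field, $T\ge\Delta^2$ queries to a large training set are worth $\tilde\Theta(T+T^2/E)$ classical samples. Hidden units remove this advantage in the worst case. Learning a deep restricted Boltzmann machine with three layers of $n$ units to total variation error $\epsilon$ takes $\Omega(E/\epsilon^2)$ queries for $2^{-cn/\log n}\le\epsilon\le1/10$, which classical sampling matches within a factor $O(\log E)$.

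## Introduction

We give nearly tight limits on what a quantum computer can learn from a fixed number of accesses to its training data. Our motivating example is the Boltzmann machine (BM), which assigns to binary visible units $v$ and hidden units $h$ the probability

$$P(v,h)=e^{-H(v,h)}/Z .$$

The energy $H$ is quadratic, with one weight for each of the $E$ edges of a graph. In a restricted Boltzmann machine (RBM) every edge joins a visible unit to a hidden one. In a deep restricted Boltzmann machine (dRBM) every edge joins adjacent layers.

Wiebe, Kapoor and Svore [1] proposed training these models through an oracle

$$U_O|i\rangle|y\rangle=|i\rangle|y\oplus x_i\rangle ,$$

where $x_1,\dots,x_{N_{\rm train}}$ are the training vectors. Their GEQAE algorithm uses amplitude estimation [2] to find a gradient to within sampling error with $\tilde O(E\sqrt{N_{\rm train}})$ queries, provided that a mean-field parameter $\kappa$ is bounded. They also observed that a superposition over the data is, by itself, much like a random training vector. This leaves two questions. Can some other algorithm extract much more from the oracle? Does the saving on one gradient survive when the whole model must be learned?

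Earlier lower bounds do not answer either question. Copies of a quantum example are no better than classical samples for worst-case PAC learning [3], but a reversible oracle is stronger [4], and the recent bounds of [5] exclude inverse queries. Simulating $T$ state preparations with $O(T^2)$ copies [6] gives at best the square root of a sample lower bound. Belovs [7] settled the task of distinguishing two distributions. Closest to our work, Heinrich [8] and Cornelissen, Hamoudi and Jerbi [9] showed that mean estimation has no speedup when the dimension exceeds the number of queries. Their hard inputs are built for the purpose, and so do not bound the cost of learning a prescribed model.

We address both questions for training vectors drawn independently from an unknown distribution. The lower bounds hold for every $N_{\rm train}$ and allow unlimited computation and quantum memory. Table I lists the consequences for Boltzmann machines.

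| Model and error measure | Classical samples | Quantum queries |
|---|---|---|
| Fully visible BM, weak couplings, KL error $\epsilon^2$ | $\Theta(E/\epsilon^2)$ | $\tilde\Theta(\min\{E/\epsilon,\,E/\epsilon^2\})$ |
| Parity RBMs with $2^{k-1}$ hidden units, total variation $\epsilon$ | $O(k\log n/\epsilon^2)$ | $\Omega(k\log n/\epsilon^2)$ |
| dRBM with three layers of $n$ units, total variation $\epsilon$ | $O(E\log E/\epsilon^2)$ | $\Omega(E/\epsilon^2)$ |

*Table I. Accesses to the training set needed to learn. The rows assume $\epsilon^2\le cE/\Delta^2$, $n^{-ck}\le\epsilon\le\epsilon_k$ and $2^{-cn/\log n}\le\epsilon\le1/10$ respectively. The model classes are defined in Theorem 3, Corollary 2 and Theorem 5.*

Our proofs use Zhandry's compressed oracle [10], in its form for product distributions [11]. It purifies the learner's state by a record of at most $T$ training vectors, and is normally used to bound the probability that this record has some property [12]. We show that the record also obeys two laws of classical statistics, up to explicit errors. Changing the data distribution reweights it by the classical likelihood ratio, and nonnegative martingales nearly keep their mean on it.

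## Fisher Information of Quantum Queries

Let $P_\theta$ be a smooth, strictly positive family of distributions on a finite set. Its score is $s(x)=\nabla_\theta\ln P_\theta(x)$, and one sample carries the Fisher information matrix $J=\mathbb E[ss^{\mathsf T}]$. Let $\nu$ be the standard deviation of $\|s(x)\|^2$. Theorem 1 shows that the Fisher information $F$ in the output of any $T$-query learner obeys

$$\sqrt{\operatorname{tr}F}\le\sqrt{T\operatorname{tr}J}+4\sqrt{T\nu}+12\,T\sqrt{\|J\|}.\tag{1}$$

The first term is what $T$ classical samples provide. The second allows for searching out unusually informative training vectors. The third is the gain from amplitude estimation. It involves only the largest eigenvalue of $J$, so all the parameters must share it.

The first term has coefficient one. Hence if $\nu=o(\operatorname{tr}J)$ and $T=o(\operatorname{tr}J/\|J\|)$, then

$$\operatorname{tr}F\le(1+o(1))\,T\operatorname{tr}J,\tag{2}$$

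and superposition does not gain even a constant factor.

Theorem 2 turns (1) into a characterization that needs no condition on the score. Within a factor $O(\log T)$, the largest attainable $\operatorname{tr}F$ is

$$T^2\|J\|+G,\qquad G:=\max_{R\ne\emptyset}\ \min\Big\{\frac{T}{\sqrt{P_\theta(R)}},\,T^2\Big\}\ \mathbb E\big[\|s\|^2\mathbf 1_R\big],\tag{3}$$

where $R$ ranges over sets of possible training vectors. This value is reached, within the same factor, by amplifying one set $R$, reading a training vector, and repeating. In this sense the amplitude amplification and estimation used in [1] already exhaust the oracle, for every model.

## Fully Visible Boltzmann Machines

Consider a BM with no hidden units and no external field, on a known graph of degree $\Delta$, with couplings at most $1/(4\Delta)$. Theorem 3 shows that the best mean squared error in the weights is

$$\tilde\Theta(E/N_{\rm eff}),\qquad N_{\rm eff}=T+T^2/E,$$

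whenever $\Delta^2\le N_{\rm eff}\le N_{\rm train}$. The lower bound comes from (1), and the upper bound uses the mean estimator of [9].

Matching the accuracy of the full training set therefore takes $\tilde\Theta(\min\{N_{\rm train},\sqrt{E N_{\rm train}}\})$ queries when $N_{\rm train}\gg\Delta^2$. A quadratic saving is available for these models, but only once there are more training vectors than weights. For $T=o(E)$ they satisfy (2).

## Boltzmann Machines with Hidden Units

Fisher information measures how well a learner can refine a good guess. With hidden units, finding that guess can cost much more.

Theorem 4 treats $M$ candidate distributions whose likelihood ratios to a reference distribution are bounded and nearly uncorrelated. Suppose that each has KL divergence at most $K$ from the reference. Then identifying the true one takes $\ln M/K$ queries, up to explicit correction terms. For weak binary features this equals the classical threshold, including its constant (Corollary 1).

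A dRBM with $E$ edges contains $2^{\Omega(E)}$ such candidates, which gives the bound $\Omega(E/\epsilon^2)$ of Theorem 5. That construction uses polynomially large weights. Corollary 2 shows that the scaling $1/\epsilon^2$ also holds for RBMs with weights in $\{0,\pm1\}$, a constant number of hidden units and bounded $\kappa$. These are models on which GEQAE is efficient. The gradient bounds of [1] are unaffected, but they cannot be extended to a worst-case guarantee for complete training.

## Conclusions

Up to a logarithmic factor, superposition adds Fisher information in two ways. It finds rare informative training vectors, and it refines a limited number of directions quadratically faster. This yields a speedup for weakly coupled, fully visible BMs at high precision. For dRBMs, in the worst case and over the range of $\epsilon$ given above, it saves at most a factor $O(\log E)$ in data accesses.

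Our results concern a black-box table of independent samples. They do not limit speedups in computing the model averages, and they do not cover data supplied as a garbage-free state $\sum_v\sqrt{P(v)}|v\rangle$. The characterization (3) is local, since the best learner may depend on $\theta$. We leave open whether its logarithmic gap can be closed.

## Appendix A: Recording the training data

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences. Training vectors lie in a finite set $\mathcal X$, and $N=N_{\rm train}$.

**Definition 1.** A *$T$-query learner*, $T\ge1$, is a circuit that interleaves fixed unitaries with $T$ queries $\sum_i|i\rangle\langle i|\otimes V(x_i)$ and then makes a projective measurement $\{\Pi_z\}$. Here each $V(x)$ is a unitary on the workspace outside the index register. Output probabilities include the draw of $x_1,\dots,x_N$, independently from a distribution $P$.

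This covers $U_O$, its inverse and their controlled versions. Intermediate measurements and classical randomness can be deferred.

Introduce $N$ cells, each with orthonormal basis $\{|x\rangle:x\in\mathcal X\}\cup\{|\bot\rangle\}$. A basis state $D$ of all the cells is a *record*, and $|D|$ counts its entries other than the blank symbol $\bot$. On one cell define

$$|P\rangle=\sum_x\sqrt{P(x)}\,|x\rangle,\qquad|\xi_P\rangle=|P\rangle-|\bot\rangle,\qquad C_P=1-|\xi_P\rangle\langle\xi_P| .$$

Since $\|\xi_P\|^2=2$, the operator $C_P$ is the reflection that exchanges $|P\rangle$ and $|\bot\rangle$. When the index register holds $i$, let $\mathsf C_P$ apply $C_P$ to cell $i$, and let $\mathsf O$ apply $V(D_i)$ to the workspace, with $V(\bot)=1$.

**Definition 2.** The *recorded run* for $P$ starts with all cells blank and replaces each query by $\mathsf C_P\mathsf O\mathsf C_P$. Its final state is $\Psi_P$. For a record $D$ with $D_i=\bot$, the *block* $(i,D)$ is the subspace in which the index is $i$ and all cells other than $i$ agree with $D$.

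The following facts are standard [7, 10, 11].

**Lemma 1.** *(a) The learner outputs $z$ with probability $\|\Pi_z\Psi_P\|^2$.*

*(b) Each of the $2T$ reflections $\mathsf C_P$ acts on a state in the span of the blocks with $|D|<T$. Every other gate commutes with multiplication by any function of the record.*

*(c) $\|\Psi_P-\Psi_{P'}\|\le4\sqrt2\,T\,\big\||P\rangle-|P'\rangle\big\|\le8T\sqrt{d_{\rm TV}(P,P')}$.*

*Proof.* Starting the cells in $|P\rangle^{\otimes N}$ and using $\mathsf O$ as the query reproduces a random training set. Conjugating this run by $C_P^{\otimes N}$ gives the recorded run, because the reflections on unqueried cells cancel. This proves (a).

Both $\mathsf C_P$ and $\mathsf O$ preserve each block, so a query adds at most one entry to the record. Only $\mathsf C_P$ changes the record. This proves (b).

For (c), use $\|C_P-C_{P'}\|\le2\sqrt2\,\|\xi_P-\xi_{P'}\|$ at each reflection, together with $\||P\rangle-|P'\rangle\|^2\le2d_{\rm TV}(P,P')$. ∎

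For a real function $f$ on $\mathcal X$, write $|u_f\rangle=\sum_xf(x)\sqrt{P(x)}\,|x\rangle$, so that $\langle u_f|u_g\rangle=\mathbb E_P[fg]$. All of our lower bounds rest on the next identity, whose error term has rank one.

**Lemma 2.** *Let $\ell\ge0$ satisfy $\mathbb E_P\ell=1$, and put $P'=\ell P$. Let $B|x\rangle=\sqrt{\ell(x)}\,|x\rangle$ and $B|\bot\rangle=|\bot\rangle$. Then*

$$C_{P'}B-BC_P=-|\xi_{P'}\rangle\langle u_{\ell-1}| .$$

*Proof.* We have $B|\xi_P\rangle=|\xi_{P'}\rangle$. Hence $C_{P'}B=B-|\xi_{P'}\rangle\langle\xi_P|B^2$ and $BC_P=B-|\xi_{P'}\rangle\langle\xi_P|$. Subtract, and use $(B^2-1)|\xi_P\rangle=|u_{\ell-1}\rangle$. ∎

The functions of the record used below depend only on the multiset of its entries. We write $D+x$ for $D$ with the entry $x$ added. Such a function $W$, defined for $|D|\le T$, is a *martingale* if $\mathbb E_{x\sim P}W(D+x)=W(D)$ whenever $|D|<T$. We write $\langle W\rangle$ for its expectation in the current state of the recorded run.

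**Lemma 3.** *Let $W\ge0$ be a martingale. Suppose that for some $\alpha,\beta\ge0$ and all $|D|<T$,*

$$\operatorname{Var}_{x\sim P}W(D+x)\le W(D)\Big(\alpha^2+\beta^2\min_xW(D+x)\Big).$$

*Then at every moment of the recorded run, $\sqrt{\langle W\rangle}\le e^{3\beta T}\big(\sqrt{W(\emptyset)}+3\alpha T\big)$.*

*Proof.* By Lemma 1(b), only the reflections change $\langle W\rangle$. Let $\psi$ be the state before one of them, with block components $\psi_{i,D}$.

If $W(D)=0$, then $W$ vanishes on the whole block. Otherwise $\sqrt W$ acts on the block as $\sqrt{W(D)}\,B$, with $\ell(x)=W(D+x)/W(D)$. By Lemma 2, $\sqrt W\,C_P\psi_{i,D}$ equals $C_{\ell P}\sqrt W\psi_{i,D}$ plus a vector of squared norm at most

$$2\,\frac{\operatorname{Var}_xW(D+x)}{W(D)}\,\|\psi_{i,D}\|^2\le2\alpha^2\|\psi_{i,D}\|^2+2\beta^2\|\sqrt W\psi_{i,D}\|^2 .$$

The blocks are orthogonal and each $C_{\ell P}$ is unitary. Therefore

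$$\|\sqrt W\,\mathsf C_P\psi\|\le(1+\sqrt2\beta)\|\sqrt W\psi\|+\sqrt2\alpha .$$

Iterating at most $2T$ times gives the claim, since $2\sqrt2<3$. ∎

## Appendix B: Upper bound on the Fisher information

Let $P_\theta$ be strictly positive and continuously differentiable in $\theta\in\mathbb R^d$. Fix a point $\theta_0$, write $P=P_{\theta_0}$, and evaluate $s$, $J$ and $\nu$ there. If the learner outputs $z$ with probability $p_z(\theta)$, its Fisher information is $F=\sum_{z:p_z>0}\nabla p_z\nabla p_z^{\mathsf T}/p_z$.

**Theorem 1.** *For every $N$ and every $T$-query learner,*

$$\sqrt{\operatorname{tr}F}\le\sqrt{T\operatorname{tr}J}+4\sqrt{T\nu}+12\,T\sqrt{\|J\|}.$$

*Proof.* We bound $F$ through a purification, as is usual in metrology [13]. Write $\Psi_\theta=\Psi_{P_\theta}$ and $\Psi=\Psi_P$. By Lemma 1(a), $|\partial_ap_z|\le2\sqrt{p_z}\,\|\Pi_z\partial_a\Psi_\theta\|$, and so

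$$\operatorname{tr}F\le4\sum_a\|\partial_a\Psi_\theta\|^2.\tag{4}$$

Define the likelihood ratio and total score of a record by

$$L_\theta(D)=\prod_{x\in D}\frac{P_\theta(x)}{P(x)},\qquad S(D)=\sum_{x\in D}s(x).$$

Let $\psi^k$ be the state of the run for $P$ just before its $k$th reflection. Let $\mathsf U_k^\theta$ be the part of the run for $P_\theta$ that follows its $k$th reflection. By Lemma 1(b) and telescoping,

$$\Psi_\theta-\sqrt{L_\theta}\,\Psi=\sum_{k=1}^{2T}\mathsf U_k^\theta\big(\mathsf C_{P_\theta}\sqrt{L_\theta}-\sqrt{L_\theta}\,\mathsf C_P\big)\psi^k .$$

By Lemma 2, the bracket acts on the block $(i,D)$ as $-\sqrt{L_\theta(D)}\,|\xi_{P_\theta}\rangle\langle u_{P_\theta/P-1}|$. This vanishes at $\theta_0$. Differentiating there gives

$$\partial_a\Psi_\theta=\tfrac12S_a\Psi-\sum_{k=1}^{2T}\mathsf U_k^{\theta_0}\bigoplus_{i,D}|\xi_P\rangle\langle u_{s_a}|\,\psi^k_{i,D}.$$

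The Gram matrix of the vectors $u_{s_a}$ is $J$, so $\sum_a|u_{s_a}\rangle\langle u_{s_a}|$ has norm $\|J\|$. For each $k$, the squared norms of the $k$th terms therefore sum over $a$ to at most $2\|J\|$. By (4) and the triangle inequality,

$$\sqrt{\operatorname{tr}F}\le\sqrt{\langle\|S\|^2\rangle}+4\sqrt2\,T\sqrt{\|J\|}.\tag{5}$$

It remains to bound the total score of the record. Put

$$W(D)=\|S(D)\|^2+(T-|D|)\operatorname{tr}J+T\nu .$$

Its increment is $2S(D)\cdot s(x)+\|s(x)\|^2-\operatorname{tr}J$. This has mean zero, so $W$ is a martingale. The standard deviation of the increment is at most

$$2\|S(D)\|\sqrt{\|J\|}+\nu\le\sqrt{W(D)}\,\big(2\sqrt{\|J\|}+\sqrt{\nu/T}\big).$$

Lemma 3 with $\beta=0$ now gives

$$\sqrt{\langle\|S\|^2\rangle}\le\sqrt{\langle W\rangle}\le\sqrt{T\operatorname{tr}J}+4\sqrt{T\nu}+6T\sqrt{\|J\|}.$$

Substituting in (5) completes the proof, since $6+4\sqrt2<12$. ∎

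A linear change of parameters replaces $s$ by $A^{1/2}s$. Theorem 1 and Theorem 2 below thus apply to $\operatorname{tr}(AF)$ for every positive semidefinite $A$. We also note that (4) and Lemma 1(c) give the cruder bound

$$\operatorname{tr}F\le32\,T^2\operatorname{tr}J.\tag{6}$$

## Appendix C: Near optimality of Grover search

> **Algorithm 1.** *Repeated Grover search.*
>
> **Input:** a set $R\subseteq\mathcal X$ and an odd integer $k\le T$.
> **Output:** a list of $\lfloor T/k\rfloor$ training vectors.
>
> 1. Select $\lfloor T/k\rfloor$ disjoint parts of the training set, of equal size.
> 2. For each part, prepare the uniform superposition over its indices.
> 3. Apply $(k-1)/2$ Grover iterations that mark the indices with $x_i\in R$, using two calls to $U_O$ per iteration.
> 4. Measure the index and read that training vector.

Let $\mathcal F_{\max}$ be the supremum of $\operatorname{tr}F$ at $\theta_0$ over all $N$ and all $T$-query learners. Let $\mathcal F_{\rm Grover}$ be the same supremum over instances of Algorithm 1.

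**Theorem 2.** *With $G$ as in (3),*

$$c\Big(G+\frac{T^2\|J\|}{\ln2T}\Big)\le\mathcal F_{\rm Grover}\le\mathcal F_{\max}\le C\Big(G\sqrt{\ln2T}+T^2\|J\|\Big).$$

*In particular, $\mathcal F_{\max}\le C\ln(2T)\,\mathcal F_{\rm Grover}$.*

*Proof.* Put $q(x)=\|s(x)\|^2$. We may assume that $s$ is not identically zero.

*Upper bound.* Let $p(t)=P(q\ge t)$. Taking $R=\{q\ge t\}$ in (3) gives

$$t\min\{T\sqrt{p(t)},\,T^2p(t)\}\le G .$$

It follows that $R_0=\{q>G\}$ has probability below $T^{-2}$, and that $p(t)\le G^2/(Tt)^2$ for $t\le G$. Consequently

$$T^2\,\mathbb E[q\mathbf 1_{R_0}]\le G,\qquad\mathbb E[q^2\mathbf 1_{R_0^c}]\le\int_0^G2t\,p(t)\,dt\le\frac{G^2}{T^2}(1+2\ln T).$$

We have $\nabla p_z=\mathbb E\big[\Pr(z\mid x_1,\dots,x_N)\sum_is(x_i)\big]$. So for a fixed learner and a fixed $P$, the quantity $\sqrt{\operatorname{tr}F}$ is a seminorm in $s$. Moreover, every mean-zero $s$ is the score of the family $(1+\theta\cdot s)P$ at $\theta=0$.

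Write $s=s'+s''$, where $s'$ and $s''$ are $s\mathbf 1_{R_0^c}$ and $s\mathbf 1_{R_0}$ with their means subtracted. For the score $s''$, (6) gives $\operatorname{tr}F\le32G$. The covariance of $s'$ is at most $J$, and

$$\big(\mathbb E\|s'\|^4\big)^{1/2}\le4(G/T)\sqrt{1+2\ln T}.$$

The left side bounds both the mean and the standard deviation of $\|s'\|^2$. Applying Theorem 1 to $s'$ and adding the two seminorms proves the upper bound.

*One round of Algorithm 1.* Let $p=P(R)=\sin^2\phi$ with $0<\phi<\pi/2$, and let $\mu=\mathbb E[s\mathbf 1_R]=\nabla p$. As $N\to\infty$, a round returns a sample of $P(\cdot\mid R)$ with probability $\sin^2k\phi$, and otherwise a sample of $P(\cdot\mid R^c)$ [2]. For finite $N$, each output probability is the expectation of a fixed polynomial in the empirical distribution. Its derivatives in $\theta$ therefore converge too.

Suppose that $\sin2k\phi\ne0$. In the limit, the indicator of landing in $R$ has Fisher information of trace $4k^2\|\nabla\phi\|^2\ge k^2\|\mu\|^2/p$. By the chain rule, the round has information of trace at least

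$$\frac{k^2\|\mu\|^2}{p}+\sin^2(k\phi)\Big(\mathbb E[q\mid R]-\frac{\|\mu\|^2}{p^2}\Big)\ \ge\ \max\Big\{\frac{k^2\|\mu\|^2}{p},\ \sin^2(k\phi)\,\mathbb E[q\mid R]\Big\},\tag{7}$$

where we used $\sin^2k\phi\le k^2p$. The rounds are independent, so their information adds.

*Attaining $G$.* Take the largest odd $k\le T$ with $k\phi<\pi/2$. Then $k\ge\frac13\min\{T,p^{-1/2}\}$ and $\sin^2k\phi\ge4k^2p/\pi^2$. There are at least $T/(2k)$ rounds, so (7) gives $\operatorname{tr}F\ge cTk\,\mathbb E[q\mathbf 1_R]$. For $R=\mathcal X$, taking $k=1$ gives $T\operatorname{tr}J$ directly. Hence $\mathcal F_{\rm Grover}\ge cG$.

*Attaining $T^2\|J\|$.* Let $a(x)$ be the component of $s(x)$ along a top unit eigenvector of $J$, so that $\mathbb Ea=0$ and $\mathbb Ea^2=\|J\|$. Let

$$\omega=\max_{R\neq\emptyset}\ (\mathbb E[a\mathbf 1_R])^2/P(R),$$

and choose a maximizing $R$, which is a proper subset of $\mathcal X$.

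The number $\sin2k\phi$ is nonzero for $k=1$. It cannot vanish for two consecutive odd $k$, because that would force $\phi=\pi/4$, where it equals $\pm1$. So it is nonzero for some odd $k\in[T/4,T]$, and (7) gives $\mathcal F_{\rm Grover}\ge T^2\omega/16$.

Applying the definition of $\omega$ to the sets $\{\pm a\ge t\}$ gives $P(|a|\ge t)\le2\omega/t^2$. The set $\{|a|>T\sqrt{2\omega}\}$ thus has probability at most $T^{-2}$, and by (3) it contributes at most $G/T^2$ to $\mathbb Ea^2$. Integrating the tail bound over the remaining values gives

$$T^2\|J\|\le G+2T^2\omega(1+2\ln T)\le C\ln(2T)\,\mathcal F_{\rm Grover}.\qquad∎$$

## Appendix D: Training fully visible Boltzmann machines

Fix a graph with $E$ edges and maximum degree $\Delta$. Use spins $\sigma_i=2v_i-1$, and put $\sigma_e=\sigma_i\sigma_j$ for an edge $e=\{i,j\}$. Let

$$P_w(\sigma)=\exp\Big(\sum_ew_e\sigma_e\Big)\Big/Z(w),\qquad w\in\mathcal W=\Big[-\frac1{4\Delta},\frac1{4\Delta}\Big]^E .$$

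The score is $s_e=\sigma_e-\mu_e$, where $\mu_e=\mathbb E\sigma_e$, and $J$ is the Hessian of $\ln Z$. The next lemma is a high-temperature estimate of a familiar kind.

**Lemma 4.** *For every $w\in\mathcal W$, the eigenvalues of $J$ lie in $[c,4]$.*

*Proof.* Let $\partial_if$ be half the change in $f$ when $\sigma_i$ goes from $-1$ to $1$. The Poincaré inequality of Appendix G gives $\operatorname{Var}f\le\frac43\sum_i\mathbb E(\partial_if)^2$.

Let $f=\sum_ea_e\sigma_e$, and let $A$ be the symmetric matrix with entries $a_e$. Then $\partial_if=y_i$, where $y=A\sigma$. Each $y_i$ has mean zero by spin-flip symmetry. Two uses of the Poincaré inequality give

$$\operatorname{Var}f\le\tfrac43\mathbb E\|y\|^2\le\tfrac{16}9\|A\|_F^2\le4\|a\|^2 .$$

For the lower bound, let $t_i=\tanh(\sum_jw_{ij}\sigma_j)$ be the conditional mean of $\sigma_i$. Then $|t_i|\le1/4$ and $|\partial_jt_i|\le|w_{ij}|$, and the matrix $(|w_{ij}|)$ has norm at most $1/4$. For any vector $b$,

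$$\mathbb E\big[(b\cdot\sigma)\,b\cdot(\sigma-t)\big]=\sum_ib_i^2\,\mathbb E(1-t_i^2)\ge\tfrac{15}{16}\|b\|^2 .$$

The variable $b\cdot(\sigma-t)$ has mean zero and, by the Poincaré inequality, variance at most $C\|b\|^2$. Cauchy–Schwarz gives $\operatorname{Var}(b\cdot\sigma)\ge c\|b\|^2$, and hence $\mathbb E\|y\|^2\ge c\|a\|^2$.

Now take $g=(\sigma-t)\cdot y=2f-t\cdot y$. It has mean zero, and $\mathbb E[fg]=\sum_i\mathbb E[(1-t_i^2)y_i^2]\ge c\|a\|^2$. If $\sigma^j$ denotes $\sigma$ with spin $j$ flipped, then

$$\partial_jg=2y_j-\sum_i(\partial_jt_i)\,y_i-(At)_j(\sigma^j).$$

The first two terms form a vector of norm at most $\frac94\|y\|$. A flip changes a probability by a factor below 2, and $(At)_j$ has mean zero. The Poincaré inequality therefore bounds the mean square of the last term by $C\sum_iA_{ij}^2$. One more use of it gives $\operatorname{Var}g\le C\|a\|^2$. Thus $\operatorname{Var}f\ge\mathbb E[fg]^2/\operatorname{Var}g\ge c\|a\|^2$. ∎

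**Theorem 3.** *Let $N_{\rm eff}=T+T^2/E$, and suppose that $\Delta^2\le N_{\rm eff}\le N$. Over $T$-query learners with output $\hat w\in\mathcal W$, the smallest value of $\sup_{w\in\mathcal W}\mathbb E\|\hat w-w\|^2$ is $\Omega(E/N_{\rm eff})$ and $\tilde O(E/N_{\rm eff})$, where $\tilde O$ hides factors polylogarithmic in $T$. The same holds for the loss ${\rm KL}(P_w\|P_{\hat w})$.*

*Proof.* By Lemma 4 the two losses agree up to constants.

We have $\operatorname{tr}J\le E$ and $\|s\|^2=E+\|\mu\|^2-2\sum_e\mu_e\sigma_e$, so Lemma 4 gives $\nu\le4\sqrt E$. By Theorem 1, $\operatorname{tr}F\le C(TE+T^2)$ throughout $\mathcal W$. Following the approach of [14, 15], we insert this trace bound in the van Trees inequality (Appendix G) and obtain

$$\sup_w\mathbb E\|\hat w-w\|^2\ge\frac{E^2}{C(TE+T^2)+16\pi^2E\Delta^2}\ge\frac{cE}{N_{\rm eff}} .$$

For the upper bound, take an estimate $\hat\mu$ of $\mu$, and let $\hat w$ maximize $\hat\mu\cdot w'-\ln Z(w')$ over $w'\in\mathcal W$. The optimality condition and Lemma 4 give

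$$c\|\hat w-w\|^2\le\big(\nabla\ln Z(\hat w)-\nabla\ln Z(w)\big)\cdot(\hat w-w)\le(\hat\mu-\mu)\cdot(\hat w-w).$$

So $\|\hat w-w\|\le C\|\hat\mu-\mu\|$, and it suffices to estimate $\mu$.

Averaging $T$ training vectors gives mean squared error at most $E/T$. This is enough when $T\le E\,{\rm polylog}(T)$. For larger $T$, apply the estimator of [9] to the vector $(\sigma_e)$ at a uniformly random index of the training set. Run it $O(\log T)$ times, keep an estimate that is close to a majority of the others, and clip it to $[-1,1]^E$. This fails with probability at most $T^{-2}$, and estimates the training-set mean with mean squared error $\tilde O(E^2/T^2)$. The training-set mean itself has mean squared error at most $E/N$. ∎

For $T\ge\Delta^2$ classical samples, the same argument with $F=TJ$ gives risk $\Theta(E/T)$. Since $\operatorname{tr}J=\Theta(E)$, $\|J\|\le4$ and $\nu\le4\sqrt E$, the bound (2) holds whenever $T=o(E)$.

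## Appendix E: Identifying one of many nearly uncorrelated models

**Definition 3.** Let $P_0$ be strictly positive. Distributions $P_\theta=\ell_\theta P_0$, for $\theta=1,\dots,M$, are *$\rho$-correlated* if for all $\theta\ne\theta'$ and all real functions $f,g$,

$$\big|\operatorname{Cov}_{P_0}\big(f(\ell_\theta),g(\ell_{\theta'})\big)\big|\le\rho\sqrt{\operatorname{Var}_{P_0}f(\ell_\theta)\,\operatorname{Var}_{P_0}g(\ell_{\theta'})}.$$

Conditions of this kind come from statistical query lower bounds [16]. The truncation of the likelihood ratio used below comes from classical strong converses [17].

**Theorem 4.** *Let $P_1,\dots,P_M$ be $\rho$-correlated, with $|\ln\ell_\theta|\le b\le1$ and ${\rm KL}(P_\theta\|P_0)\le K$ for all $\theta$. Let $0<\delta<1$ and $\lambda=\ln(2T/\delta)$. If*

$$\ln M\ge TK+24\,b\sqrt{T\lambda}+28\,\lambda,$$

*then for every $N$, a $T$-query learner identifies a uniformly random $\theta$ with probability at most $C(\delta+\rho T^2)$.*

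*Proof.* We may assume that $\rho T^2\le1$. Define

$$L_\theta(D)=\prod_{x\in D}\ell_\theta(x),\qquad Y_\theta(D)=\ln L_\theta(D)-|D|\,{\rm KL}(P_\theta\|P_0),$$

and put $\tau=16(b\sqrt{T\lambda}+\lambda)$ and $\Lambda=e^{TK+3\tau/2}$. Then $\tau>8$, and the hypothesis says that $\Lambda/M\le e^{-4\lambda}$.

Adding an entry changes $Y_\theta$ by at most 2. Under $P_\theta$ these increments have mean zero and lie in an interval of length $2b$. By Hoeffding's inequality, a sum $Y'$ of at most $T$ independent increments satisfies

$$\Pr\big(|Y'|>\tau/4\big)\le2e^{-8\lambda}\le\tfrac12.\tag{8}$$

We will show that for most $\theta$, the recorded run for $P_\theta$ stays close to the recorded run for $P_0$ multiplied by

$$\Gamma_\theta(D)=\sqrt{L_\theta(D)}\;\mathbf 1[Y_\theta(D)\le\tau].$$

Below, $\mathbb E_\theta$ is the uniform average over $\theta$, and $\langle\cdot\rangle$ refers to the run for $P_0$.

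*Step 1: little weight reaches the cutoff.* Let $\varphi(y)=\exp(-{\rm dist}(y,[\tau/2,3\tau/2]))$. Define $W_\theta(D)$ by completing $D$ to $T$ entries with independent samples of $P_0$ and taking the expectation of $L_\theta\,\varphi(Y_\theta)$. This is a martingale for $P_0$. A change of measure gives

$$W_\theta(D)=L_\theta(D)\,\mathbb E\,\varphi\big(Y_\theta(D)+Y'\big),$$

where $Y'$ is a sum of $T-|D|$ increments drawn under $P_\theta$. It has four properties.

1. $W_\theta\le\Lambda$, because $e^y\varphi(y)\le e^{3\tau/2}$.
2. $W_\theta(\emptyset)\le e^{-\tau/4}+2e^{-8\lambda}\le3e^{-4\lambda}$, by (8).
3. If $|Y_\theta(D)-\tau|\le2$, then $W_\theta(D)\ge L_\theta(D)/2$, again by (8).
4. The values $W_\theta(D)$ and $W_\theta(D+x)$, $x\in\mathcal X$, are within a factor $e^4$ of one another. Indeed, replacing one entry changes each of $\ln L_\theta$ and $\ln\varphi(Y_\theta)$ by at most 2.

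Put $W=\mathbb E_\theta W_\theta$. The variable $W_\theta(D+x)$ is a function of $\ell_\theta(x)$, with standard deviation at most $e^4W_\theta(D)$. Definition 3 and property 1 give

$$\operatorname{Var}_xW(D+x)\le e^8\,W(D)\big(\Lambda/M+\rho\,W(D)\big).$$

By property 4, Lemma 3 applies with $\alpha^2=e^8\Lambda/M$ and $\beta^2=e^{12}\rho$. At every moment of the run, therefore,

$$\langle W\rangle\le CT^2e^{-4\lambda}\le C\delta/T^2.\tag{9}$$

*Step 2: the error in one reflection.* Let $\psi$ be the state of the run for $P_0$ before a reflection. We claim that

$$\mathbb E_\theta\big\|(\mathsf C_{P_\theta}\Gamma_\theta-\Gamma_\theta\mathsf C_{P_0})\psi\big\|^2\le C\big(\delta/T^2+\rho\,\mathbb E_\theta\|\Gamma_\theta\psi\|^2\big).\tag{10}$$

Fix a block $(i,D)$ and divide the values of $\theta$ into three classes.

If $Y_\theta(D)>\tau+2$, then $\Gamma_\theta$ vanishes on the block and there is no error.

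If $|Y_\theta(D)-\tau|\le2$, then $\Gamma_\theta^2\le eL_\theta(D)$ on the block. By property 3, the squared error is at most $8e\,W_\theta(D)\|\psi_{i,D}\|^2$. By property 4, these terms contribute at most $C\langle W\rangle$ in total, which (9) bounds.

If $Y_\theta(D)<\tau-2$, then $\Gamma_\theta=\sqrt{L_\theta}$ on the block. By Lemma 2 the squared error is $2L_\theta(D)\,\|\langle u_{\ell_\theta-1}|\psi_{i,D}\|^2$. Put $a_\theta=L_\theta(D)/M$ for this class and $a_\theta=0$ otherwise. The vectors $\sqrt{a_\theta}\,u_{\ell_\theta-1}$ have squared norms at most $e^2a_\theta$, and inner products at most $e^2\rho\sqrt{a_\theta a_{\theta'}}$ in absolute value. Bounding the norm of their Gram matrix gives

$$\Big\|\sum_\theta a_\theta|u_{\ell_\theta-1}\rangle\langle u_{\ell_\theta-1}|\Big\|\le e^2\Big(\frac\Lambda M+\rho\sum_\theta a_\theta\Big).$$

For this class $\Gamma_\theta^2\ge L_\theta(D)/e$ on the block, so $\sum_\theta a_\theta\|\psi_{i,D}\|^2\le e\,\mathbb E_\theta\|\Gamma_\theta\psi_{i,D}\|^2$. Summing over the blocks proves (10).

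*Step 3: accumulating the errors.* Let $\psi^k_\theta$ and $\psi^k_0$ be the states of the two runs after $k$ reflections, and put $d_k^2=\mathbb E_\theta\|\psi_\theta^k-\Gamma_\theta\psi_0^k\|^2$. Then $d_0=0$, and $\mathbb E_\theta\|\Gamma_\theta\psi_0^k\|^2\le(1+d_k)^2$. Lemma 1(b) and (10) give

$$d_{k+1}\le d_k+C\sqrt\delta/T+C\sqrt\rho\,(1+d_k).$$

Since $T\sqrt\rho\le1$, it follows that $d_{2T}\le C(\sqrt\delta+T\sqrt\rho)$.

Let $\Pi_\theta$ project on the outcomes that report $\theta$. It commutes with $\Gamma_\theta$, and $\Gamma_\theta^2\le\Lambda$. Hence

$$\mathbb E_\theta\|\Pi_\theta\Gamma_\theta\Psi_{P_0}\|^2\le\frac\Lambda M\sum_\theta\|\Pi_\theta\Psi_{P_0}\|^2\le\frac\Lambda M\le\delta .$$

The success probability is therefore at most $(d_{2T}+\sqrt\delta)^2$. ∎

**Corollary 1.** *Let $P_\theta=(1+\gamma f_\theta)P_0$, where $f_\theta=\pm1$ has mean zero under $P_0$ and $|\mathbb E_{P_0}f_\theta f_{\theta'}|\le\rho$ for $\theta\ne\theta'$. Put $T_*=2\ln M/\gamma^2$. Consider a sequence of such families with $\gamma\to0$, $\ln T_*=o(\ln M)$ and $\rho T_*^2\to0$, and fix $0<\eta<1$. Then $(1-\eta)T_*$ quantum queries identify a random $\theta$ with probability $o(1)$, whereas $(1+\eta)T_*$ classical samples identify it with probability $1-o(1)$.*

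*Proof.* Every function of $f_\theta$ is affine in it, so the family is $\rho$-correlated. We have $K=(1+o(1))\gamma^2/2$ and may take $b=2\gamma$. Theorem 4 with $\delta=1/T_*$ gives the first claim.

For the second, report a $\theta$ whose feature has empirical mean at least $(1-\zeta)\gamma$ over $T=(1+\eta)T_*$ samples. The true feature has mean $\gamma$, and every other feature has mean at most $\rho\gamma$. By Hoeffding's inequality, the error probability is at most

$$e^{-\zeta^2\gamma^2T/2}+Me^{-(1-\zeta-\rho)^2\gamma^2T/2}.$$

This tends to zero for a small enough fixed $\zeta>0$. ∎

## Appendix F: Lower bounds for models with hidden units

A learner *learns a class to error $\epsilon$* if, whenever the data are drawn from the visible marginal of a member of the class, it outputs with probability at least $1/2$ a distribution within total variation distance $\epsilon$ of that marginal. The output need not be a Boltzmann machine.

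Hidden units are known to encode circuits [18] and noisy parities [19, 20]. Those works use such encodings to prove computational hardness, and we use them here to bound queries.

**Theorem 5.** *Consider dRBMs with $n$ visible units and two hidden layers of $n$ units each, so that $E=2n^2$. Let $n$ be sufficiently large and $2^{-cn/\log n}\le\epsilon\le1/10$. Learning this class to error $\epsilon$ requires $\Omega(E/\epsilon^2)$ queries, even if the weights and biases are bounded by a fixed polynomial in $n$. With no bound on the weights, $O(E\log E/\epsilon^2)$ classical samples suffice.*

*Proof.* We construct a family of features, realize it by dRBMs, and apply Theorem 4.

*The features.* Let $m=\lfloor n/5\rfloor$, and let $p$ be a prime in $[m,2m]$. Put $k=\lceil\log_2(2m^2)\rceil$, and let $r$ be the largest even integer with $rk\le m$.

An $r\times m$ matrix over $\mathbb F_p$ of rank at most $r/2$ factors through $\mathbb F_p^{r/2}$. There are thus at most $p^{(r/2)(r+m)}\le p^{3rm/4}$ such matrices. A greedy choice gives $M\ge p^{rm/4}$ matrices whose pairwise differences have rank above $r/2$. Note that $\ln M=\Omega(n^2)$.

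Regard each chosen $A$ as an integer matrix with entries in $\{0,\dots,p-1\}$. For $x\in\{0,1\}^m$, let $h_A(x)\in\{0,1\}^{rk}$ list the binary digits of the $r$ integers $(Ax)_j$. For $y\in\{0,1\}^{rk}$ and $z\in\{0,1\}$, put

$$f_A(x,y,z)=(-1)^{z+y\cdot h_A(x)} .$$

We take $(x,y,z)$ to be the first visible bits, and let $P_0$ be uniform on all $n$ of them. Each $f_A$ has mean zero. Averaging over $y$ gives, for $A\ne A'$,

$$\mathbb E_{P_0}[f_Af_{A'}]=\Pr_x(Ax=A'x)\le2^{-r/2}=:\rho .$$

To see the inequality, choose $r/2$ columns of $A-A'$ that are independent over $\mathbb F_p$ and fix all other bits of $x$. At most one setting of the remaining bits solves $Ax=A'x$.

Let $\gamma=5\epsilon$ and $P_A=(1+\gamma f_A)P_0$. Any two of these distributions are at total variation distance at least $\gamma(1-\rho)/2>2.4\,\epsilon$.

*The Boltzmann machines.* Introduce auxiliary strings $h,t\in\{0,1\}^{rk}$ and $O(\log m)$ bits $g_0,g_1,\dots$, and define

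$$Q_A=\sum_{j}\Big((Ax)_j-\sum_{l=0}^{k-1}2^lh_{jl}\Big)^2+\sum_{j,l}\big(y_{jl}h_{jl}-2y_{jl}t_{jl}-2h_{jl}t_{jl}+3t_{jl}\big)+\Big(z+\sum_{j,l}t_{jl}-\sum_l2^lg_l\Big)^2 .$$

Each term is a nonnegative integer, and a term of the middle sum vanishes exactly when $t_{jl}=y_{jl}h_{jl}$. For each $(x,y,z)$, exactly one setting of the auxiliary bits gives $Q_A=0$, and that setting has $(-1)^{g_0}=f_A$.

Collect all of these bits, at most $n$ in number, into a string $u$ that begins with $(x,y,z)$. Write $Q_A(u)=\sum_{a<b}q_{ab}u_au_b+\sum_aq_au_a$, and let $q^*$ be one more than the sum of the absolute values of its coefficients. Take hidden layers $u$ and $u'$, and set

$$Q'_A=\sum_{a<b}q_{ab}u_au'_b+\sum_aq_au_a+q^*\sum_a(u_a-u'_a)^2+q^*\sum_{j\le m+rk+1}(v_j-u_j)^2 .$$

Only adjacent layers interact. We have $Q'_A=0$ if $u=u'$, $u$ agrees with $v$ on $(x,y,z)$, and $Q_A(u)=0$. Otherwise $Q'_A\ge1$.

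Leave the unused units uncoupled, and take the energy

$$H=5n\,Q'_A-\operatorname{artanh}(\gamma)\,(1-2g_0),$$

with $g_0$ read from $u$. Its coefficients are polynomial in $n$. Conditioned on $Q'_A=0$, its visible marginal is exactly $P_A$. All other configurations together have probability $O(2^{3n}e^{-5n})\le2^{-n}$.

*The lower bound.* Suppose that $T=\lfloor c_1n^2/\epsilon^2\rfloor$ queries suffice, where $c_1$ is a small constant. By Lemma 1(c), replacing the dRBM marginal by $P_A$ changes the final state by at most $8T2^{-n/2}=o(1)$. Rounding the output to the nearest $P_A$ then identifies $A$ with probability at least $1/2-o(1)$.

Apply Theorem 4 with $K=\gamma^2$, $b=2\gamma$ and $\delta=1/n$. For small $c_1$ we have $TK\le\frac12\ln M$. Since $\lambda=O(n/\log n)$, the other terms in its hypothesis are $o(n^2)$. Also $r=\Omega(n/\log n)$, so $\rho T^2=o(1)$ when the constant $c$ in the statement is small. The success probability is therefore $o(1)$, a contradiction.

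*The upper bound.* For two machines with marginals $P$ and $P'$, clear denominators in the inequality $P(v)>P'(v)$. The result is a polynomial inequality of degree $O(E)$ in the exponentials of their $O(E)$ parameters. The sets $\{v:P(v)>P'(v)\}$ thus have VC dimension $O(E\log E)$, and the minimum distance estimator of Appendix G gives the claim. ∎

**Corollary 2.** *For each fixed $k\ge1$ there is $\epsilon_k>0$ with the following property. For sufficiently large $n$ and $n^{-ck}\le\epsilon\le\epsilon_k$, there is a class of $\binom nk$ RBMs that requires $\Omega(k\log n/\epsilon^2)$ queries to learn to error $\epsilon$. Each has $n$ visible units, $2^{k-1}$ hidden units and weights in $\{0,\pm1\}$. Their mean-field constants $\kappa$ and $\kappa_x$, as defined in [1], are bounded in terms of $k$ alone.*

*Proof.* Fix a set $S$ of $k$ visible units. For each string $a\in\{0,1\}^S$ of even parity, add a hidden unit $h_a$ with energy $h_a\,(d(v_S,a)-\ln t)$, where $d$ is Hamming distance and $0<t\le1$. Since $d(v_S,a)$ is affine in $v$ with coefficients $\pm1$, this is an RBM of the stated form. Its visible marginal is proportional to

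$$\prod_a\big(1+te^{-d(v_S,a)}\big).$$

Flipping an even number of bits of $v_S$ permutes the factors, so the product depends only on the parity of $v_S$. The logarithm of the ratio of its two values is $t(1-e^{-1})^k+O_k(t^2)$. By continuity, for small enough $\epsilon$ some $t$ makes the marginal exactly $2^{-n}(1+5\epsilon\chi_S)$, where $\chi_S(v)=(-1)^{\sum_{j\in S}v_j}$.

These $M=\binom nk$ distributions are $0$-correlated and at pairwise distance $2.5\,\epsilon$, so a learner identifies $S$. Apply Theorem 4 with $T=\lfloor c_1\ln M/\epsilon^2\rfloor$, $K=25\epsilon^2$, $b=10\epsilon$ and a small constant $\delta$. Here $\lambda\le(2c+o(1))\ln M$, so the hypothesis holds for small $c$ and $c_1$. This proves the lower bound. The classical test in the proof of Corollary 1 matches it up to a constant.

Finally, one may take $\kappa=e^{{\rm KL}(Q\|P)}\max(P/Q)$, where $P$ is the joint Gibbs distribution and $Q$ is its mean-field approximation. The absolute weights sum to $k2^{k-1}$. By the mean-field equations, the field on each unit under $Q$ differs from its bias by at most its total incident weight. So $P$ and $Q$ are both within a factor $e^{O(k2^k)}$, pointwise, of the distribution with the weights removed. This bounds $\kappa$, and the same argument with clamped visible units bounds $\kappa_x$. ∎

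Taking $\epsilon=n^{-ck}$ with $k$ large shows that no learner for RBMs can guarantee $O\big((E(\kappa+\max_x\kappa_x))^{a}\,\epsilon^{-2+\eta}\big)$ queries, for any fixed $a$ and $\eta>0$.

## Appendix G: Review of results used

*Van Trees inequality* [21]. Consider a smooth model on $[-r,r]^d$ with finitely many outcomes and a support that does not depend on $\theta$. If $\operatorname{tr}F(\theta)\le\Phi$ throughout, then every estimator satisfies

$$\sup_\theta\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\Phi+d\pi^2/r^2}.$$

*Poincaré inequality* [22]. If an Ising model has $\max_i\sum_j|w_{ij}|\le\alpha<1$, then every function $f$ satisfies

$$\operatorname{Var}f\le(1-\alpha)^{-1}\sum_i\mathbb E\operatorname{Var}(f\mid\sigma_j,\ j\ne i).$$

*Quantum mean estimation* [9, Theorem 3.5]. Let $X$ be a random vector in $\mathbb R^d$ with covariance $\Sigma$. Suppose that one unitary prepares its probability space and an oracle returns its value. For $t>d$, there is an algorithm that uses $\tilde O(t)$ queries and, with probability at least $2/3$, estimates $\mathbb EX$ to Euclidean error $O(\sqrt{d\operatorname{tr}\Sigma}\,\log(2d)/t)$.

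*Minimum distance estimation* [23, 24]. If membership in a family of sets is decided by one polynomial inequality of degree $D$ in $k$ real parameters, the family has VC dimension $O(k\log2D)$. If the sets $\{P>P'\}$ formed from a class of distributions have VC dimension $V$, then $N$ samples of any member yield an estimate with expected total variation error $O(\sqrt{V/N})$.
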